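# Fault Tolerant Stabilizability of Multi-Hop Control Networks by a Unique LTI Controller: Exact Plant-Independent Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-hop Control Network (MCN) survives every link failure that preserves connectivity, provided that the controller is changed after each failure. We determine the acyclic networks and sets of failures for which, whatever the plant, one fixed linear time-invariant (LTI) design suffices. For permanent or sufficiently slow failures and nodes that form positively weighted sums, this happens if and only if the weights can confine the static network gain to two positive values. When nodes may run arbitrary LTI filters, we obtain a strictly weaker necessary and sufficient condition, and a third one for arbitrarily fast switching. In particular, two link-disjoint routes protect every plant from one permanent failure, whereas no network protects every plant from two. For a first-order plant with fixed delay and a pole tending to infinity, we find the sharp asymptotic number of disjoint routes that guarantees tolerance of a fixed number of permanent failures.

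## 1. Introduction

In a wireless control loop, measurements and commands reach their destination through several radio links, any of which may go down. The usual protection is to send the data along many routes and to merge the copies linearly. A failure then leaves the loop closed, but changes its dynamics.

Di Benedetto, D'Innocenzo and Serra (2011) proved that this change need not destroy stabilizability. If each failure configuration leaves a route from sensor to actuator, suitable link weights keep every faulty system stabilizable and detectable. Their condition on the network does not involve the plant. Their control scheme, however, uses one controller per configuration and a fault detector to select it. They closed their paper by asking when a unique LTI controller can keep the loop stable as failures come and go.

We answer this question in the plant-independent form of their theorem: *for which networks and sets of failures does every plant admit one fixed LTI design?* The design may depend on the plant, and its order is unrestricted.

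In Section 3 we describe the model. It includes the weighted sums of the original paper and the case in which each node is an arbitrary LTI system.

Our first result, in Section 4, concerns positive weights, any scheduling, and failures that are permanent or separated by a long dwell time. Every plant admits a unique controller if and only if some choice of weights makes the static gain of the network positive and at most two-valued over all configurations.

Our second and main result, in Section 5, allows arbitrary LTI nodes. The condition is now that the configurations can be *split* in two groups in the sense of Definition 3, a property that can be tested by finitely many linear programs. If it holds, every plant, MIMO plants included, can be stabilized in all configurations with any prescribed decay rate. If it fails, no SISO plant with a sufficiently large real pole can be stabilized in all of them. We also show that tolerance of arbitrarily fast switching for every plant is equivalent to the possibility of making the gain constant.

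Our third result, in Section 6, quantifies the obstruction. For a first-order plant with pole $p$ and fixed delay $d$, the number of disjoint routes that guarantees tolerance of any two permanent failures is asymptotic to

$$\frac{4\pi^2}{\Gamma(1/4)^4}\,|p|^d\qquad (|p|\to\infty).$$

An analogous formula holds for any fixed number $k\ge2$ of failures. Section 7 gives an explicit design.

## 2. Related work

The MCN model goes back to Alur et al. (2009). Weiss et al. (2009) showed that analyzing permanent link failures is NP-hard. Later work treated failure detection (D'Innocenzo et al., 2011), MIMO plants with malicious nodes (D'Innocenzo et al., 2013), and optimization over real weights (Smarra et al., 2012). Networks whose nodes perform linear dynamic processing appear in Pajic et al. (2011) and Park and Sahai (2013).

In reliable control, Vidyasagar and Viswanadham (1985) and Gündeş (1994) design two parallel controllers, either of which may fail, for strongly stabilizable plants. Yang et al. (1998) give design procedures with several identical controllers.

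Once the weights are fixed, our question becomes one of simultaneous stabilization. The case of two plants is classical (Vidyasagar and Viswanadham, 1982), and the case $\theta>0$ of Proposition 2 below is an explicit instance of it. For three plants there is no rational test (Blondel and Gevers, 1993). The idea of deriving obstructions from omitted values of analytic functions is found in Tannenbaum (1980) and Blondel et al. (1994); see also Bergweiler and Eremenko (2013). Periodic or nonlinear feedback can overcome limitations of this kind (Khargonekar et al., 1985; Shakouri et al., 2026).

What distinguishes our problem is that the family to be stabilized is itself designed, so an impossibility proof must cover all weights and all filters. For this we use a theorem of Cartan (1928) and its recent counterpart for any number of functions, proved in a preprint of Eremenko, Xu and Zhang (2026). The latter enters only Theorems 2 and 3. We know of no earlier necessary and sufficient condition for the problem considered here.

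## 3. Modeling of faulty MCNs

We write $\zeta=1/z$ for the delay, $\mathbb D$ for the open unit disc, and $\|h\|_r=\max_{|\zeta|\le r}|h(\zeta)|$. All polynomials have real coefficients.

A *plant* is a minimal, strictly proper, discrete-time LTI system. The sampling period is fixed, and the latency common to all routes is included in the plant. We write the plant as a right coprime polynomial fraction $P=ba^{-1}$ in $\zeta$, with $a(0)=I$ and $b(0)=0$. The *delay* of a SISO plant is the order of the zero of $b$ at $0$. Feedback is negative.

**Definition 1.** A *network* is an acyclic directed graph $(V,E)$ with a sensor node $v_y$, a controller node $v_c$ and an actuator node $v_u$. A *route* is a path from $v_y$ to $v_u$. At least one route exists, and all routes pass through $v_c$. A *failure set* is a family $\mathcal F\subseteq2^E$ containing $\varnothing$. In configuration $f\in\mathcal F$, the links in $f$ deliver zero. We denote by $\mathcal F_k$ the family of all sets of at most $k$ links.

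The network is thus the union of the observability and controllability graphs of an MCN. For a route $\rho$, let $\chi_\rho\in\mathbb R^{\mathcal F}$ have entry $1$ at $f$ if $\rho\cap f=\varnothing$, and $0$ otherwise. The space of *gain profiles* is

$$\mathcal L=\operatorname{span}\{\chi_\rho\}\subseteq\mathbb R^{\mathcal F}.$$

We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\mathbf 1$ for the all-ones vector.

**Definition 2.** A *weighted design* consists of link weights $W\ge0$, a scheduling, and an LTI controller at $v_c$, as in Di Benedetto et al. (2011). Weight zero means that the link is not scheduled.

In a *general design*, links carry real vectors of any finite length, and each node is a causal finite-dimensional LTI system from its incoming to its outgoing signals.

A design *tolerates* $\mathcal F$ if the closed loop, including the states of all nodes, is asymptotically stable for each fixed $f\in\mathcal F$.

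Since $\mathcal F$ is finite, tolerance is equivalent to exponential stability under all switching signals with a sufficiently long dwell time (Morse, 1996).

Let $\mathcal A_f$ be the closed loop matrix and $U_f(\zeta)=\det(I-\zeta\mathcal A_f)$. Tolerance means that no $U_f$ vanishes on $\overline{\mathbb D}$. For a SISO plant and a weighted design with controller $n/q$, where $q(0)=1$, Proposition 1 of Di Benedetto et al. (2011) gives

$$U_f=qa+nbH_f,\qquad H_f(\zeta)=\sum_\rho\chi_\rho(f)\,W(\rho)\,\zeta^{\delta(\rho)}. \tag{1}$$

Here $W(\rho)$ is the product of the weights along $\rho$, and $\delta(\rho)\in\{0,\dots,|E|\}$ is the additional delay caused by the scheduling. We assume that the period has enough slots to schedule the links in topological order, which gives $\delta\equiv0$.

**Proposition 1.** *For a SISO plant and any general design, there are polynomials $q$ and $n_\rho$, with $q(0)=1$, such that*

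$$U_f=qa+\sum_\rho\chi_\rho(f)\,n_\rho b. \tag{2}$$

*Conversely, for any plant and any polynomial matrices $q,n_\rho$ of compatible sizes with $q(0)=I$, there is a general design for which $U_f$ is the determinant of the right side of (2).*

*Proof:* In topological order the state matrix of the network is block triangular. Its diagonal blocks are the state matrices $A_v$ of the nodes, independently of $f$. Put $q=\prod_v\det(I-\zeta A_v)$. The transfer function of the network is $K_f=\sum_\rho\chi_\rho(f)K_\rho$, where $K_\rho$ is a product of one block of the transfer matrix of each node on $\rho$. No node is visited twice, so $n_\rho=qK_\rho$ is a polynomial. The identity $U_f=qa(1+K_fP)$ gives (2).

For the converse, give each route its own memory slot on each of its links. The sensor copies its measurement into these slots and the relays forward them. The node $v_c$ applies the FIR filter $n_\rho$ to the slot of $\rho$. The actuator adds the slots and applies the recursion $q^{-1}$. Then $U_f=\det q\,\det(I+K_fP)\det a$, as required. ∎

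**Definition 3.** The failure set $\mathcal F$ is *split* if there are $S\subseteq\mathcal F$, a number $\theta\ge0$, and profiles $g,g'\in\mathcal L$ such that

$$g=1\ \text{on }S,\qquad g=\theta\ \text{on }\mathcal F\setminus S,\qquad g'=1\ \text{on }\mathcal F\setminus S.$$

It is *masked* if $\mathbf 1\in\mathcal L$.

For each $S$ this is a linear feasibility problem. If $\theta>0$ we may take $g'=g/\theta$, and the condition asks for a positive profile with at most two values. If $\theta=0$, then $g$ is a primary channel that is either intact or lost. The backup $g'$ must have a fixed gain only when the primary is lost.

**Example 1.** Consider three parallel paths from $v_c$ to $v_u$, with one vulnerable link on each, and let

$$\mathcal F=\{\varnothing,\{2\},\{3\},\{2,3\},\{1,2\},\{1,3\}\}.$$

This set is split, with $g=\chi_1$, $g'=\chi_2+\chi_3$ and $\theta=0$. On the other hand, a positive profile $\sum w_i\chi_i$ has all $w_i>0$. It therefore takes three distinct values $w_1<w_1+w_2<w_1+w_2+w_3$. The case $\theta=0$ cannot be removed from the definition. □

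## 4. Stabilizability of MCNs by a unique controller

We begin with the construction used in both this section and the next.

**Proposition 2.** *Let $\mathcal F$ be split, with $g=\sum w_\rho\chi_\rho$ and $g'=\sum w'_\rho\chi_\rho$. For every plant, possibly MIMO, and every $r\in(0,1]$, there is a general design with $n_\rho=w_\rho n+w'_\rho n'$ for which every $\mathcal A_f$ has spectral radius less than $r$. If $\theta>0$, one can take $n'=0$.*

*Proof:* Choose polynomial matrices with $Xa+Yb=I$. Put $Z=Yb$, and let $R$ bound the norm of $Z(\zeta)$ on $|\zeta|\le1/r$. For $c>0$ and $N$ large, the polynomial

$$u_c(x)=\bigl(1+(c^{1/N}-1)x\bigr)^N$$

has no zero in $|x|\le R$, and satisfies $u_c(0)=1$ and $u_c(1)=c$.

We construct scalar polynomials $\sigma,\varphi,\psi$ with $\sigma(0)=1$ and $\sigma(1)=\varphi(0)=\psi(0)=0$, such that no polynomial

$$Q_f=\sigma+g_f\varphi+g'_f\psi$$

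vanishes in $|x|\le R$.

- If $\theta=1$, take $\varphi=x$, $\sigma=1-x$ and $\psi=0$. Then $Q_f=1$.
- If $0<\theta\ne1$, take $\varphi=(1-u_\theta)/(1-\theta)$, $\sigma=1-\varphi$ and $\psi=0$. Then $Q_f=1$ on $S$, and $Q_f=u_\theta$ off $S$.
- If $\theta=0$, choose $\varepsilon>0$ with $\varepsilon R\max_f|g'_f-1|<1$, and let $u=u_{1/\varepsilon}$. Take $\varphi=u-1$, $\psi=\varepsilon xu$ and $\sigma=1-\psi$. Then $Q_f=1$ off $S$, and $Q_f=u\cdot\bigl(1+\varepsilon(g'_f-1)x\bigr)$ on $S$.

Since $Z=Yb$ and $I-Z=Xa$, we can write $\sigma(Z)=qa$, $\varphi(Z)=nb$ and $\psi(Z)=n'b$ with polynomial matrices $q,n,n'$. From $Z(0)=0$ we get $q(0)=I$. Proposition 1 now gives $U_f=\det Q_f(Z)$. The eigenvalues of $Z(\zeta)$ lie in $|x|\le R$ when $|\zeta|\le1/r$, so $U_f$ has no zero there. ∎

**Theorem 1.** *Given a network and a failure set $\mathcal F$, the following are equivalent:*

1. *every SISO plant admits a weighted design that tolerates $\mathcal F$;*
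2. *there are weights $W\ge0$ for which the static gains $H_f(1)$, $f\in\mathcal F$, are positive and take at most two values.*

*If Condition 2 fails, there is $d_0$ such that no SISO plant with a pole at $z=2$ and delay at least $d_0$ admits such a design.*

*Proof:* (**Sufficiency**) Schedule the links in topological order, so that each $H_f$ is constant. A multiple of $(H_f)_f$ is a profile $g$ as in Definition 3, with $\theta>0$. Proposition 2 with $n'=0$ supplies the controller in (1).

(**Necessity**) Suppose that Condition 2 fails. Put $h=|E|$. Below, $C$ and $c$ denote positive constants that depend only on the network and on $\mathcal F$.

*Step 1: the distance from two values.* Let $\mathcal Y$ be the set of vectors $g=(H_f(1)/H_\varnothing(1))_f$, over all $W\ge0$ with $H_\varnothing(1)>0$.

Let $y(v)$ be the total weight of the paths from $v_y$ to $v$, with $y(v_y)=1$. Replace $W(v,v')$ by $y(v)W(v,v')/y(v')$, or by $0$ if $y(v')=0$. This puts all weights in $[0,1]$ and divides every route weight by $H_\varnothing(1)$. Hence $\mathcal Y$ is a polynomial image of $\{W\in[0,1]^E:H_\varnothing(1)=1\}$, and is compact and semialgebraic.

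On $\mathcal Y$ define

$$m=\min_fg_f,\qquad \Phi=\max_f\min\{g_f-m,\ 1-g_f\}.$$

By assumption $\Phi=0$ implies $m=0$. Compactness and the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) give $m_0<1$ and an integer $N$ such that

$$m\le m_0,\qquad m^N\le C\Phi\qquad\text{on }\mathcal Y. \tag{3}$$

*Step 2: the effect of the pole.* Let a weighted design tolerate $\mathcal F$ for a plant with $a(1/2)=0$ and delay $d$. By (1), no $H_f$ is identically zero. Rescale so that $H_\varnothing(1)=1$. Then $m>0$, and hence $\Phi>0$.

Choose $f_0$ with $H_{f_0}(1)=m$, and put $u=U_{f_0}/U_\varnothing$. This function is holomorphic and zero-free in $\mathbb D$. Moreover $u=1+O(\zeta^d)$ and $u(1/2)=H_{f_0}(1/2)/H_\varnothing(1/2)$. Both $H_{f_0}$ and $H_\varnothing-H_{f_0}$ have nonnegative coefficients, so

$$0<u(1/2)\le\min\{2^hm,\ 1-2^{-h}(1-m)\}.$$

Using the first bound for $m\le4^{-h}$ and the second otherwise, we obtain

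$$|\log u(1/2)|\ge c\log(1/m). \tag{4}$$

*Step 3: the effect of a third gain.* Let $f$ attain the maximum in $\Phi$. Put $A=H_\varnothing-H_f$ and $B=H_f-H_{f_0}$, so that $A(1),B(1)>0$. Let $\tau=\|B\|/\|A\|$, where $\|\cdot\|$ is the sum of the moduli of the coefficients. Both norms are at most $2$, so

$$\Phi\le\min\{\|A\|,\|B\|\}\le2e^{-|\log\tau|}. \tag{5}$$

From (1) we have $(A+B)U_f=BU_\varnothing+AU_{f_0}$. Thus $w=-Au/B$ omits $0$, $1$ and $\infty$ in $\mathbb D$, except possibly at the at most $3h$ zeros of $AB(A+B)$.

Choose $r\in[3/4,7/8]$ so that these zeros are at distance at least $1/(100h)$ from the circle $|\zeta|=r$. Factoring $A$ and $B$ into linear factors shows that $\bigl|\log|B/A|-\log\tau\bigr|\le C$ on this circle. Since $\log|u|$ has mean zero on the circle, it vanishes at some point of it. At that point $\bigl|\log|w|\bigr|\le|\log\tau|+C$.

By Schottky's theorem (Ahlfors, 1938), if $w$ omits $0,1,\infty$ in a disc, then $1+\bigl|\log|w|\bigr|$ changes by at most an absolute factor in the concentric disc of half the radius. A chain of boundedly many such discs covers our circle. Therefore $\bigl|\log|u|\bigr|\le C(1+|\log\tau|)$ on $|\zeta|=r$.

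The Borel–Carathéodory inequality gives a bound of the same form for $\|\log u\|_{2/3}$. As $\log u=O(\zeta^d)$, the Schwarz lemma yields

$$|\log u(1/2)|\le C(3/4)^d(1+|\log\tau|). \tag{6}$$

*Step 4: conclusion.* Inequalities (4)–(6) give $\Phi\le2e\,m^{K}$ with $K=c(4/3)^d$. When $K\ge N$, (3) then gives $1\le Cm_0^{K-N}$. This is false for large $d$. ∎

For natural failure sets the condition can be read from the graph. Two link-disjoint routes meet their common nodes in the same order. We call *arms* the pieces into which these nodes cut the two routes.

**Corollary 1.** *Let $\mathcal F$ contain $\mathcal F_1$ and be closed under taking subsets. Every SISO plant admits a weighted design that tolerates $\mathcal F$ if and only if there are two link-disjoint routes such that each $f\in\mathcal F$ meets at most one of their arms.*

*Proof:* Given two such routes, schedule only their links and let each node average its inputs. Every static gain is then $1$ or $1/2$.

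Conversely, take weights as in Theorem 1, normalized so that $W(\rho)$ is a probability distribution on routes. Then $H_f(1)$ is the probability of avoiding $f$. Call a link *active* if it is used with positive probability. Since $\mathcal F_1\subseteq\mathcal F$, the gains are $1$ and some $\theta\in(0,1)$, and every active link is used with probability $1-\theta$. By flow conservation, the active links form $1/(1-\theta)\ge2$ link-disjoint routes. Choose two of them.

If active links $e,e'$ belong to the same configuration, then $\{e,e'\}\in\mathcal F$ also has gain $\theta$. Every route made of active links has positive probability, so it contains both $e$ and $e'$ or neither. Links on different arms of the two chosen routes do not have this property, because one can change route at any common node. ∎

## 5. Stabilizability of MCNs with dynamic nodes

Example 1 and Theorem 1 show that route-dependent filters can succeed where weights cannot. We now prove that Proposition 2 exhausts their power.

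Consider a sequence of $s$-tuples $(F_1,\dots,F_s)$ of zero-free holomorphic functions in $\mathbb D$ with sum zero, where $s\ge3$. A set $J$ of indices is a *C-class* on a region if there is $i_0\in J$ such that, on that region, the sequences $F_i/F_{i_0}$, $i\in J$, are locally bounded and their sum tends to zero locally uniformly. We use two results.

- **(C)** (Cartan, 1928.) Along a subsequence, either all indices form one C-class on $\mathbb D$, or there are two disjoint C-classes on $\mathbb D$.
- **(EXZ)** (Eremenko, Xu and Zhang, 2026, Theorem 1.2.) There is $\varepsilon_s>0$, depending only on $s$, such that along a subsequence the index set is a disjoint union of C-classes on $|\zeta|<\varepsilon_s$.

**Proposition 3.** *Let $I$ be a finite set and $\mathcal M\subseteq\mathbb R^I$ a subspace. Let $U^j:\mathbb D\to\mathbb C^I$ be holomorphic maps with zero-free components, such that $U^j(0)=\mathbf 1$ and $U^j(\zeta)\in\mathcal M$ for real $\zeta$. Let $x_j\to0$ be real. Along a subsequence, there are a fixed partition $I=I_1\cup\dots\cup I_m$ and numbers $t^j_1\ge\dots\ge t^j_m>0$ such that*

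$$\mathbf 1_{I_l}\in\mathcal M\qquad\text{and}\qquad U^j_f(x_j)/t^j_l\to1\quad(f\in I_l).$$

*Proof:* The numbers $U^j_f(x_j)$ are positive, by continuity along the real axis. Pass to a subsequence along which all their ratios converge in $[0,\infty]$. Put two indices in the same class when their ratio tends to $1$. Let $t^j_l$ be the value at one representative of each class, and order the classes by these values.

It remains to show that each vector $\ell$ of a fixed basis of $\mathcal M^\perp$ sums to zero over each class. We have $\sum_f\ell_fU^j_f=0$ in $\mathbb D$. By (EXZ), after a further extraction the support of $\ell$ is a disjoint union of C-classes near $0$. This is also true, trivially, if the support has two elements.

Let $J$ be one of these C-classes, with distinguished index $f_0$. Evaluation at $0$ gives $\sum_{f\in J}\ell_f=0$. For $f\in J$, the functions $U^j_f/U^j_{f_0}$ are uniformly bounded near $0$ and equal $1$ at $0$. Their values at $x_j$ therefore tend to $1$. So $J$ lies in a single class, and the claim follows. ∎

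**Theorem 2.** *Given a network and a failure set $\mathcal F$, the following are equivalent:*

1. *$\mathcal F$ is split;*
2. *for every plant, SISO or MIMO, and every $r\in(0,1]$, there is a general design for which all $\mathcal A_f$ have spectral radius less than $r$;*
3. *every SISO plant admits a general design that tolerates $\mathcal F$;*
4. *there are SISO plants with real poles of arbitrarily large modulus that admit general designs tolerating $\mathcal F$.*

*Proof:* (**Sufficiency**) Proposition 2 shows that Condition 1 implies Condition 2. Conditions 3 and 4 follow in turn.

(**Necessity**) Assume that Condition 4 holds and that $\mathcal F$ is not split. Then $\mathbf 1\notin\mathcal L$. On $\mathcal M=\mathcal L\oplus\mathbb R\mathbf 1$, let $\alpha$ be the linear functional with kernel $\mathcal L$ and $\alpha(\mathbf 1)=1$. We claim that, whenever $\mathbf 1_S\in\mathcal M$:

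- (a) $\alpha(\mathbf 1_S)\ge0$;
- (b) if $\alpha(\mathbf 1_S)=0$, then $\alpha$ vanishes on every $w\in\mathcal M$ supported in $S$.

If $\alpha(\mathbf 1_S)=-\beta<0$, then $\mathbf 1_S+\beta\mathbf 1$ is a positive profile with at most two values, and $\mathcal F$ is split. If (b) fails for $w$, then $g=\mathbf 1_S$ and $g'=\mathbf 1-w/\alpha(w)$ belong to $\mathcal L$, and $\mathcal F$ is split with $\theta=0$. This proves the claim.

Take tolerant designs for plants with real poles $p_j$, where $|p_j|\to\infty$, and put $x_j=1/p_j$. By (2), the vector $U^j=(U^j_f)_f$ satisfies $U^j(0)=\mathbf 1$. For real $\zeta$ it lies in $\mathcal M$, and $\alpha(U^j(\zeta))=q_j(\zeta)a_j(\zeta)$. In particular,

$$\alpha(U^j(x_j))=0. \tag{7}$$

By Proposition 3, along a subsequence we can write

$$U^j(x_j)=\sum_lt^j_l\mathbf 1_{I_l}+e^j,\qquad e^j\in\mathcal M,\qquad e^j_f=o(t^j_l)\quad(f\in I_l).$$

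The numbers $\alpha(\mathbf 1_{I_l})$ are nonnegative by (a), and their sum is $1$. Let $i$ be the first index for which this number is positive, and let $S=I_1\cup\dots\cup I_{i-1}$.

Then $\alpha(\mathbf 1_S)=0$. By (b), $\alpha(w)$ is a linear function of the entries of $w$ outside $S$. Outside $S$, all entries of $e^j$ are $o(t^j_i)$. Hence

$$\alpha(U^j(x_j))\ge t^j_i\bigl(\alpha(\mathbf 1_{I_i})-o(1)\bigr)>0$$

for large $j$, contradicting (7). ∎

The design of Proposition 2 needs no computation at the relays, but runs the recursion $q^{-1}$ at the actuator. If only sensing links can fail, one fixed actuation path suffices, and the recursion can be moved to $v_c$. If only actuation links can fail, the transposed construction does the same. In both cases all the dynamics reside in one LTI controller at $v_c$.

We now remove the dwell time. A design *tolerates arbitrary switching* in $\mathcal F$ if the system $x(t+1)=\mathcal A_{f(t)}x(t)$ is exponentially stable, uniformly over all sequences $f(t)\in\mathcal F$.

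**Theorem 3.** *Every plant admits a general design that tolerates arbitrary switching in $\mathcal F$ if and only if $\mathcal F$ is masked. If $\mathcal F$ is not masked, no SISO plant with a real pole of sufficiently large modulus admits such a design.*

*Proof:* (**Sufficiency**) Let $\mathbf 1=\sum w_\rho\chi_\rho$, and send $w_\rho$ times the measurement along each route $\rho$. At each step the received data add up to the measurement, whatever the configuration. Apply any stabilizing controller to this sum.

(**Necessity**) Suppose that such designs exist for real poles $p_j$ with $|p_j|\to\infty$, and put $x_j=1/p_j$. Fix $f\in\mathcal F$. For $s\in[0,1]$, the powers of $(1-s)\mathcal A_\varnothing+s\mathcal A_f$ are averages of switching products. This matrix is therefore stable.

Because the plant is strictly proper, it is the closed loop matrix for the same convex combination $(A_s,B_s,C_s,D_s)$ of the two network realizations. Its reversed characteristic polynomial is

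$$U_s=qa+qb\bigl(D_s+\zeta C_s(I-\zeta A_s)^{-1}B_s\bigr).$$

The matrix $A_s$ is block triangular, with at most $|V|$ diagonal blocks, and these do not depend on $s$. Thus $U_s$ is a polynomial in $s$ of degree at most $h=|V|+1$, whatever the order of the design.

Let $I$ consist of $2h+1$ points of $[0,1]$, including $0$ and $1$. Apply Proposition 3, with $\mathcal M$ the space of restrictions to $I$ of polynomials of degree at most $h$. An indicator in $\mathcal M$ takes one of its values at least $h+1$ times, so it is constant. The partition therefore has one class, and $U^j_f(x_j)/U^j_\varnothing(x_j)\to1$ along a subsequence.

Repeat this for each $f$. By (2), the vectors $U^j(x_j)/U^j_\varnothing(x_j)$ belong to $\mathcal L$. Their limit is $\mathbf 1$, so $\mathcal F$ is masked. ∎

Sufficiency here uses our convention that the common latency is part of the plant. Under fast switching this convention is exact when only sensing links, or only actuation links, can fail. Necessity does not depend on it, since latencies may be treated as node dynamics.

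Masking does not require a route that never fails. Let $\mathcal F=\{\varnothing,\{e_1\},\{e_2\}\}$, and suppose that three routes use, respectively, only $e_1$, only $e_2$, and both. Then $\chi_1+\chi_2-\chi_3=\mathbf 1$. This is the cancellation used in Black's feedforward amplifier.

Call a set of links a *bottleneck* if each route contains exactly one of them. The links entering $v_u$ are an example. For a bottleneck $\mathcal B$ and $\mathcal F\supseteq\mathcal F_1$, every profile satisfies

$$\sum_{e\in\mathcal B}(g_\varnothing-g_{\{e\}})=g_\varnothing.$$

The vector $\mathbf 1$ does not, so $\mathcal F_1$ is never masked.

## 6. Redundancy of MCNs under multiple failures

For $k\ge2$, let

$$\pi_k:\mathbb D\to\Omega_k=\mathbb C\setminus\{1,1/2,\dots,1/k\}$$

be the universal covering map with $\pi_k(0)=0$ and $\Lambda_k=\pi_k'(0)>0$. By symmetry it is real on the real axis. The map $2\pi_2-1$ covers $\mathbb C\setminus\{0,1\}$ and sends $0$ to $-1$. The sharp form of Landau's theorem (Hempel, 1979) therefore gives

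$$\Lambda_2=\frac{\Gamma(1/4)^4}{4\pi^2}=4.3768\ldots$$

**Proposition 4.** *Let $s_j,t_j$ be holomorphic in $\mathbb D$ and vanish at $0$. Suppose that $1-s_j$, $1-t_j$ and $1-s_j-t_j$ are zero-free. If $\|s_j\|_R\to\infty$ for some $R<1$, then $t_j/(1-s_j)\to0$ locally uniformly.*

*Proof:* Apply (C) to any subsequence of $(1,\ s_j-1,\ t_j-1,\ 1-s_j-t_j)$.

Suppose that all four functions form one C-class. Their quotients by the distinguished function are locally bounded, zero-free, and of modulus one at $0$. By the theorems of Montel and Hurwitz, they are also locally bounded away from zero. Then $s_j$ is locally bounded, contrary to the assumption.

So there are two classes of two functions each, and in each the quotient tends to $-1$. The values at $0$ are $(1,-1,-1,1)$, so the first function is paired with the second or the third. The former would give $s_j\to0$. Hence the second function is paired with the fourth, which is the assertion. ∎

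**Theorem 4.** *Fix $k\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$. For all real $p$ of sufficiently large modulus, the following hold for the plant $\zeta^d/(1-p\zeta)$:*

1. *every network with at least $(1+\varepsilon)|p|^d/\Lambda_k$ link-disjoint routes admits a general design that tolerates $\mathcal F_k$;*
2. *no network with a bottleneck of at most $(1-\varepsilon)|p|^d/\Lambda_k$ links admits one.*

*Proof:* (**Sufficiency**) Let $\lambda$ be the number of disjoint routes. For large $|p|$ there is a real $w=(1+o(1))/(\lambda\Lambda_k)$ with $\pi_k(w)=1/\lambda$, and $|wp^d|<1$. The function $t(\zeta)=\pi_k(wp^d\zeta^d)$ is holomorphic near $\overline{\mathbb D}$ and maps it into $\Omega_k$.

With $a=1-p\zeta$ and $b=\zeta^d$, we can write $\lambda t=(p\zeta)^d+abv$, where $v$ is holomorphic near $\overline{\mathbb D}$. Replace $v$ by a Taylor polynomial of high degree. Then $t$ becomes a polynomial and still maps $\overline{\mathbb D}$ into $\Omega_k$.

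Take $q=(1-\lambda t)/a$. Take $n_\rho=t/b$ on the $\lambda$ routes, and $n_\rho=0$ on all others. A configuration in $\mathcal F_k$ interrupts some number $l\le k$ of these routes. It gives $U_f=1-lt$, which has no zero in $\overline{\mathbb D}$.

(**Necessity**) Suppose that tolerant designs exist along a sequence $|p|\to\infty$, with bottlenecks $\{e_1,\dots,e_N\}$ and $N\le(1-\varepsilon)|p|^d/\Lambda_k$. Since the plant is unstable, $N>k$. Put

$$t_i=\frac{b}{U_\varnothing}\sum_{\rho\ni e_i}n_\rho.$$

By (2), we have $t_i=O(\zeta^d)$ and $\sum_it_i(1/p)=1$. Moreover, $1-\sum_{i\in J}t_i$ is zero-free in $\mathbb D$ whenever $|J|\le k$.

We first show that $\max_i\|t_i\|_R$ stays bounded for each $R<1$. Otherwise, after extraction and relabeling, $\|t_1\|_R\to\infty$. Proposition 4, applied to a maximizing index, gives $\max_{i>1}\|t_i/(1-t_1)\|_{1/2}\to0$. The Schwarz lemma then yields the contradiction

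$$1=\Bigl|\sum_{i>1}\frac{t_i(1/p)}{1-t_1(1/p)}\Bigr|\le N\,(2/|p|)^d\,o(1)\to0.$$

By Montel's theorem, all the $t_i$ therefore lie in one compact set of holomorphic functions, for the metric of locally uniform convergence. In particular $t_i=c_i\zeta^d+O(\zeta^{d+1})$ uniformly near $0$, with bounded $c_i$. Evaluation at $1/p$ gives

$$\sum_ic_i=p^d+O(N/|p|).$$

It follows that $N\to\infty$, and that the mean of the $|c_i|$ is at least $\Lambda_k/(1-\varepsilon)-o(1)$. Since the $c_i$ are bounded, the number of indices with $|c_i|\ge(1+\varepsilon/2)\Lambda_k$ tends to infinity.

By compactness we can select $k$ of these indices whose functions have mutual distances tending to zero. Along a subsequence they converge to a common limit $t=c\zeta^d+\cdots$, with $|c|>\Lambda_k$. By Hurwitz's theorem, $1-lt$ is zero-free for $l=1,\dots,k$.

Thus $t$ maps $\mathbb D$ into $\Omega_k$. It lifts to $t=\pi_k\circ\omega$, where $\omega:\mathbb D\to\mathbb D$ and $\omega=(c/\Lambda_k)\zeta^d+\cdots$. Cauchy's estimate gives $|c|\le\Lambda_k$, a contradiction. ∎

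The two bounds match whenever some minimum cut is a bottleneck, for example when the number of disjoint routes equals the number of links entering the actuator.

**Corollary 2.** *For general designs on a given network:*

1. *$\mathcal F_1$ can be tolerated for every plant if and only if there are two link-disjoint routes;*
2. *$\mathcal F_2$ cannot be tolerated for every plant;*
3. *arbitrary switching in $\mathcal F_1$ cannot be tolerated for every plant.*

*Proof:* With two link-disjoint routes, the sum of their profiles takes only the values $1$ and $2$ on $\mathcal F_1$, and Proposition 2 applies. Without them, Menger's theorem gives a link whose failure opens the loop. The second statement follows from Theorem 4, since every network has a bottleneck. The third follows from Theorem 3, since $\mathcal F_1$ is never masked. ∎

In particular, adding the one configuration $\{1\}$ to Example 1 turns a failure set that can be tolerated for every plant into one that cannot. Indeed, the proof of Theorem 4 uses only failures inside the bottleneck.

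## 7. Example: stabilization of a faulty MCN without detection

Take the seven-node actuation graph of Di Benedetto et al. (2011), and a copy of it for sensing. In each graph, schedule only the paths $v_1v_2v_7$ and $v_1v_4v_7$, in topological order, and average them at $v_7$. Under any single link failure the total gain is $1$ or $1/2$.

Let $P=\zeta^3/(1-2\zeta)$, which is the plant $1/(z-2)$ with two periods of latency. In Proposition 2 we can take $Z=8\zeta^3$, $\theta=1/2$ and $N=6$. This gives

$$u=(1-\beta\zeta^3)^6,\qquad\beta=8(1-2^{-1/6})\approx0.873,$$

and the controller $n/q$, where $n$ and $q$ are the polynomials

$$n=\frac{2(1-u)}{\zeta^3},\qquad q=\frac{2u-1}{1-2\zeta}.$$

With gain $1$ we have $U_f=1$, so the loop is deadbeat. With gain $1/2$ we have $U_f=u$, and the spectral radius is $\beta^{1/3}\approx0.956$. One controller of order $17$ thus tolerates the permanent failure of any one link in either graph.

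## 8. Conclusions

We have characterized the acyclic networks and failure sets for which every plant admits a fixed LTI design. For permanent or slow failures, positive weights must confine the static gain to two positive values, while arbitrary LTI nodes need a split failure set. For arbitrary switching, the failure set must be masked. For first-order plants with a large pole, Theorem 4 gives the asymptotic cost of tolerating two or more permanent failures.

When these conditions fail, some plants can still be stabilized, and we have not characterized them outside the regime of Theorem 4. Other open questions are the least controller order and dwell time for split failure sets, and the extension to networks with cycles.
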